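\documentclass[12pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\swe}{\mathrm{swe}}
\newcommand{\sse}{\mathrm{sse}}
\newcommand{\cwe}{\mathrm{cwe}}
\newcommand{\awe}{\mathrm{awe}}
\newcommand{\ase}{\mathrm{ase}}
\newcommand{\ann}{\mathrm{ann}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Soc}{\mathrm{Soc}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
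\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Um}{\mathbf{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{MacWilliams identities for codeword tuples\\ over arbitrary finite rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a MacWilliams identity for left linear codes over an arbitrary finite ring~$R$. It obtains the symmetrized weight enumerator of $\lambda$-tuples of dual codewords from an enumerator of $\kappa$-tuples of codewords, provided that $\kappa\geq\lambda\tau(R)$, by an invertible linear substitution read off from the right ideals of $R$. Here $\tau(R)$ is a rational number that is defined by the left socle of $R$ and equals $1$ exactly for Frobenius rings. For commutative Frobenius rings, the case $\kappa=\lambda=1$ is an identity of Tang. The condition on $\kappa$ is best possible for every ring: if $\kappa<\lambda\tau(R)$, then there are two systematic codes with the same $\kappa$-tuple complete weight enumerator whose duals have different $\lambda$-tuple Hamming weight enumerators. We also find the least $\kappa$ for which the $\kappa$-tuple complete weight enumerator determines the size of the dual code.
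\end{abstract}

\section{Introduction}\label{sec:intro}

The identity of MacWilliams \cite{MacWilliams} computes the weight distribution of the dual of a linear code over a finite field from the weight distribution of the code. Wood \cite{Wood1999} extended it to finite Frobenius rings, for the complete and symmetrized weight enumerators as well as for the Hamming weight enumerator. There are also versions for tuples of codewords; see \cite{BrShWe,Kaplan,Klove,Shiromoto}. Recently, Tang \cite[Theorem~10]{Tang} showed by a counting argument that, over a finite commutative Frobenius ring,
\begin{equation}\label{eq:Tang}
  \swe_{C^\perp}(\xv)=\frac{1}{|C|}\,\swe_C\big(\Qm\Dm\Am^{-1}\xv\big)\,,
\end{equation}
where $\Am$, $\Dm$ and $\Qm$ record the inclusions, the sizes and the vanishing products of the principal ideals. Tang also gave a version for tuples over commutative principal ideal rings \cite[Theorem~17]{Tang}.

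Over other rings, the usual form of these identities is lost, because the equation $|C||C^\perp|=|R|^n$ holds for all codes only if $R$ is Frobenius; see \cite{Wood2009}, and see \cite{CELNP} for an analogue over commutative local Artinian rings. Greferath, Nechaev and Wisbauer \cite{GNW} obtained MacWilliams identities for all finite rings by taking the character module of the ring as the alphabet. These results do not say how much one must know about a code $C\subseteq R^n$ in order to enumerate its ordinary dual $C^\perp\subseteq R^n$.

Our purpose is to remove both hypotheses on the ring from (\ref{eq:Tang}) and to find exactly what this costs. We attach to each finite ring $R$ a rational number $\tau(R)\geq1$, which we call its type. Our main result, Theorem~\ref{thm:main}, states that every left linear code $C$ over $R$ satisfies
\[
  \swe^{[\lambda]}_{C^\perp}(\xv)=\frac{1}{|C|^\kappa}\,\awe^{[\kappa,\lambda]}_C\big(\Qm\Dm^\lambda\Am^{-1}\xv\big)
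  \qquad\text{whenever }\kappa\geq\lambda\tau(R)\,.
\]
The left-hand side sorts the coordinates of $\lambda$-tuples of dual codewords by the right ideals that they generate. The right-hand side sorts the coordinates of $\kappa$-tuples of codewords by certain annihilators. When $R$ is Frobenius and $\kappa=\lambda$, the latter enumerator is the $\lambda$-tuple symmetrized weight enumerator of $C$.

Theorem~\ref{thm:sharp} shows that the bound on $\kappa$ is sharp for every $R$ and every $\lambda$. Below the bound, even the complete weight enumerator of $\kappa$-tuples does not determine the Hamming weight enumerator of $\lambda$-tuples of dual codewords. This rules out identities of every form, linear or not. The codes that we construct are systematic, so they do satisfy $|C||C^\perp|=|R|^n$, and the known obstruction does not apply to them. For $R=\FF_2$, $\kappa=1$ and $\lambda=2$, examples of this kind are known; see \cite{Kaplan}.

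We borrow several ideas. The proof of Theorem~\ref{thm:main} follows Tang's plan of counting the dual codewords in a product of ideals and then inverting over a poset. The module that replaces the Frobenius hypothesis is the alphabet of \cite{GNW}, and our identity can be viewed as character duality pulled back from this module to $R^\kappa$. Our counterexamples are specified by column multiplicities, as in Wood's work \cite{Wood2008,Wood2026}. For Frobenius rings, the entries of our transformation matrix were computed with characters by Xu, Kan and Han \cite{XKH}. As far as we know, the identity for non-Frobenius rings and the thresholds in Theorems~\ref{thm:sharp} and~\ref{thm:size} have not appeared before.

Section~\ref{sec:prelim} introduces the type and the enumerators. We prove the identity in Section~\ref{sec:main} and its optimality in Section~\ref{sec:sharp}. In Section~\ref{sec:special}, we specialize to Frobenius rings, find the number of codewords needed to determine $|C^\perp|$, and give examples. Section~\ref{sec:general} treats supports and complete weight enumerators.

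\section{Preliminaries}\label{sec:prelim}

\subsection{Linear codes over finite rings}

The letter $R$ always stands for a finite ring with $1\neq0$, not necessarily commutative, and $\kappa$ and $\lambda$ are positive integers. We write $J$ for the Jacobson radical of $R$, and set $\Rb:=R/J$ and $[n]:=\{1,\dots,n\}$. A \emph{linear code} of length $n$ is a left submodule $C$ of $R^n$. Its \emph{dual} is the right submodule
\[
  C^\perp:=\{\vv\in R^n\;\colon\;c_1v_1+\cdots+c_nv_n=0\text{ for all }\cv\in C\}\,.
\]
Results for right linear codes follow by passing to the opposite ring.

Column vectors over $R$ are regarded as elements of right modules, and $\Hom$ refers to homomorphisms of right $R$-modules. Thus $\Hom(R^m,R^\kappa)$ is the set $R^{\kappa\times m}$ of matrices acting on the left. Let $\Gm=(\gv_1\cdots\gv_n)\in R^{m\times n}$ be a \emph{generator matrix} of $C$, that is, a matrix whose rows generate $C$. Then $C^\perp$ is the kernel of $\vv\mapsto\sum_\ell\gv_\ell v_\ell$, and so
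\begin{equation}\label{eq:size}
  |C^\perp|=\frac{|R|^n}{|\gv_1R+\cdots+\gv_nR|}\,.
\end{equation}
The code is \emph{systematic} if $\Gm$ can be chosen so that its first $m$ columns form an identity matrix. In that case, $C$ and $C^\perp$ are free and $|C||C^\perp|=|R|^n$.

We say that one invariant of $C$ \emph{determines} another if any two linear codes over $R$ of the same length that agree in the first invariant also agree in the second.

\subsection{The type of a finite ring}\label{sub:type}

Write $\Rb=\prod_i M_{d_i}(\FF_{q_i})$, and let $S_i$ be the simple left module belonging to the $i$-th factor. As left modules, $\Rb\cong\bigoplus_iS_i^{d_i}$ and $\Soc({}_RR)\cong\bigoplus_iS_i^{s_i}$ for some integers $s_i\geq0$. The \emph{type} of $R$ is
\[
  \tau(R):=\max_i\frac{s_i}{d_i}\,.
\]
For a commutative local ring, this is the usual Cohen--Macaulay type, namely the dimension of the socle over the residue field.

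Let $E$ be the injective hull of the right module $\Rb$, so that $\Soc(E)=\Rb$; see \cite{Lam} for injective modules. For a finite left module $M$, let $\widehat M$ be the group of complex characters of $(M,+)$, made into a right module by $(\chi r)(a):=\chi(ra)$. The next lemma is standard (compare \cite{GNW,Wood1999}), and we include its short proof.

\begin{lem}\label{lem:E}
The following statements hold for every finite ring $R$.
\begin{enumerate}[label=\rm(\alph*)]
\item $|\Hom(N,E)|=|N|$ for each finite right module $N$. In particular, $|E|=|R|$.
\item $E\cong\widehat R$ as right modules.
\item For a finite left module $M$, the right module $\widehat M$ can be generated by $\kappa$ elements if and only if $\Soc(M)$ embeds in $\Rb^{\,\kappa}$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $E$ is injective, both sides of (a) are multiplicative in short exact sequences. We may therefore assume that $N$ is simple and belongs to the $i$-th factor of $\Rb$. Then $\Hom(N,E)=\Hom(N,\Rb)$ has $q_i^{d_i}=|N|$ elements.

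For any right module $N$, sending $\xi$ to the character $a\mapsto\xi(a)(1)$ is a natural bijection from $\Hom(N,\widehat R)$ to the character group of $N$. Characters extend from subgroups, so $\widehat R$ is injective. Taking $N$ simple and comparing with (a) shows that $\Soc(\widehat R)\cong\Rb$. This proves (b).

An element $a\in M$ lies in the kernel of every character in $\widehat MJ$ exactly when $Ja=0$, that is, when $a\in\Soc(M)$. Hence $\widehat M/\widehat MJ\cong\widehat{\Soc(M)}$. By Nakayama's lemma, $\widehat M$ has $\kappa$ generators if and only if this semisimple module is a quotient of $\Rb^{\,\kappa}$. Now $\widehat{S_i}$ is the simple right module of the $i$-th factor, and it occurs $d_i$ times in $\Rb$. So the condition is that each $S_i$ occurs at most $\kappa d_i$ times in $\Soc(M)$, which proves (c).
\end{proof}

\noindent By \cite[Theorem~3.10]{Wood1999}, a finite ring $R$ is Frobenius if and only if $\widehat R\cong R$ as right modules. This gives the last assertion below, which is also a form of Honold's criterion \cite{Honold}.

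\begin{cor}\label{cor:type}
There is a surjective homomorphism $R^\kappa\to E^\lambda$ if and only if $\kappa\geq\lambda\tau(R)$. Moreover, $\tau(R)\geq1$, with equality if and only if $R$ is Frobenius.
\end{cor}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:E}(b) and (c) to a free left module of rank $\lambda$. Since $|E|=|R|$, a surjection $R^\kappa\to E^\lambda$ forces $\kappa\geq\lambda$, and so $\tau(R)\geq1$. Equality holds exactly when $E$ is cyclic, that is, when $E\cong R$.
\end{proof}

\subsection{Weight enumerators of codeword tuples}\label{sub:enum}

We write a $\kappa$-tuple of words of length $n$ as the rows of a matrix $\Bm$, and we always denote the columns of $\Bm$ by $\bv_1,\dots,\bv_n$. The \emph{$\kappa$-tuple complete weight enumerator} of any set $C\subseteq R^n$ is
\[
  \cwe^{[\kappa]}_C(\tv):=\sum_{\Bm\in C^\kappa}\prod_{\ell=1}^n t_{\bv_\ell}\,,
\]
with one indeterminate $t_{\bv}$ for each $\bv\in R^\kappa$. Putting $t_{\mathbf 0}=x$ and $t_{\bv}=y$ for $\bv\neq\mathbf 0$ gives the \emph{$\kappa$-tuple Hamming weight enumerator} $W^{[\kappa]}_C(x,y)$.

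For $\av\in R^\lambda$ and $\ev\in E^\lambda$, consider the right ideals
\[
  \langle\av\rangle:=a_1R+\cdots+a_\lambda R\qquad\text{and}\qquad\ann(\ev):=\{r\in R\;\colon\;\ev r=0\}\,,
\]
and define
\[
  \cI_\lambda:=\{\langle\av\rangle\;\colon\;\av\in R^\lambda\}\qquad\text{and}\qquad\cK_\lambda:=\{\ann(\ev)\;\colon\;\ev\in E^\lambda\}\,.
\]
A right ideal $K$ lies in $\cK_\lambda$ exactly when $R/K$ embeds in $E^\lambda$, or equivalently, when $\Soc(R/K)$ can be generated by $\lambda$ elements. Let $\xv=(x_I)$ be a vector of indeterminates indexed by $\cI_\lambda$, and let $\zv=(z_K)$ be one indexed by $\cK_\lambda$.

The \emph{$\lambda$-tuple symmetrized weight enumerator} of the dual of a linear code $C$ is
\[
  \swe^{[\lambda]}_{C^\perp}(\xv):=\sum_{\Bm\in(C^\perp)^\lambda}\prod_{\ell=1}^n x_{\langle\bv_\ell\rangle}\,.
\]
Since $C$ is a left module, $\swe^{[\lambda]}_C$ is defined in the same way with left ideals in place of right ideals. We omit the superscript when $\lambda=1$. These definitions agree with those of \cite{Tang} for the rings considered there.

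Now suppose that $\kappa\geq\lambda\tau(R)$, and use Corollary~\ref{cor:type} to choose a surjective homomorphism $\theta\colon R^\kappa\to E^\lambda$. The \emph{annihilator weight enumerator} of a linear code $C$ is
\[
  \awe^{[\kappa,\lambda]}_C(\zv):=\sum_{\Bm\in C^\kappa}\prod_{\ell=1}^n z_{\ann(\theta\bv_\ell)}\,.
\]
It arises from $\cwe^{[\kappa]}_C$ by identifying variables. Lemma~\ref{lem:average} below shows that it is independent of~$\theta$.

\section{MacWilliams identity over an arbitrary finite ring}\label{sec:main}

We begin by rewriting averages over tuples of codewords as averages over homomorphisms.

\begin{lem}\label{lem:average}
Let $C$ be a linear code with generator matrix $\Gm=(\gv_1\cdots\gv_n)\in R^{m\times n}$, and let $\theta\colon R^\kappa\to P$ be a surjective homomorphism of right modules. Then for any function $F$ from $P^n$ to a complex vector space,
\[
  \frac{1}{|C|^\kappa}\sum_{\Bm\in C^\kappa}F(\theta\bv_1,\dots,\theta\bv_n)
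  =\frac{1}{|P|^m}\sum_{\xi\in\Hom(R^m,P)}F(\xi\gv_1,\dots,\xi\gv_n)\,.
\]
\end{lem}
\begin{proof}
The map $\Um\mapsto\Um\Gm$ from $R^{\kappa\times m}$ to $C^\kappa$ is additive and surjective. So is the map $\Um\mapsto\theta\circ\Um$ from $R^{\kappa\times m}$ to $\Hom(R^m,P)$, because $R^m$ is free. Each of these maps therefore has fibres of constant size, and both sides equal the average of $F(\theta\Um\gv_1,\dots,\theta\Um\gv_n)$ over all $\Um$.
\end{proof}

The next lemma plays the part of \cite[Lemma~8]{Tang}. The proof there uses the equality of the sizes of the row and column spans of a matrix, which can fail over a general ring. We use Lemma~\ref{lem:E}(a) instead.

\begin{lem}\label{lem:count}
Let $C$ be a linear code of length $n$, let $\theta\colon R^\kappa\to E^\lambda$ be a surjective homomorphism, and let $I_1,\dots,I_n$ be right ideals of $R$. Then
\[
  \big|C^\perp\cap(I_1\times\cdots\times I_n)\big|^\lambda
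  =\frac{\prod_{\ell}|I_\ell|^\lambda}{|C|^\kappa}\,
  \big|\{\Bm\in C^\kappa\;\colon\;I_\ell\subseteq\ann(\theta\bv_\ell)\text{ for all }\ell\in[n]\}\big|\,.
\]
\end{lem}
\begin{proof}
Let $(\gv_1\cdots\gv_n)\in R^{m\times n}$ be a generator matrix of $C$, and put $N:=\gv_1I_1+\cdots+\gv_nI_n$. The homomorphism $\vv\mapsto\sum_\ell\gv_\ell v_\ell$ on $I_1\times\cdots\times I_n$ has image $N$, and its kernel is the intersection on the left. So the left-hand side equals $|N|^{-\lambda}\prod_\ell|I_\ell|^\lambda$.

A homomorphism $\xi\colon R^m\to E^\lambda$ satisfies $I_\ell\subseteq\ann(\xi\gv_\ell)$ for all $\ell$ if and only if it vanishes on $N$. By Lemmas~\ref{lem:average} and~\ref{lem:E}(a), the proportion of $C^\kappa$ that is counted on the right is therefore
\[
  \frac{|\Hom(R^m/N,E^\lambda)|}{|R|^{m\lambda}}=\frac{|R^m/N|^\lambda}{|R|^{m\lambda}}=|N|^{-\lambda}\,.\qedhere
\]
\end{proof}

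Define $\Am=(a_{II'})$, with rows and columns indexed by $\cI_\lambda$, and $\Qm=(q_{KI})$, with rows indexed by $\cK_\lambda$ and columns indexed by $\cI_\lambda$, by
\begin{equation}\label{eq:AQ}
  a_{II'}:=\begin{cases}1,&\text{if }I\subseteq I'\,;\\0,&\text{otherwise,}\end{cases}
  \qquad\qquad
  q_{KI}:=\begin{cases}1,&\text{if }I\subseteq K\,;\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $\Dm$ be the diagonal matrix with entries $|I|$ for $I\in\cI_\lambda$. The matrix $\Am$ is unitriangular when the right ideals are listed by increasing size, so it is invertible. Although the rows and columns of $\Qm$ may be indexed by different families of right ideals, this matrix is invertible too.

\begin{prop}\label{prop:Q}
For every finite ring $R$ and every $\lambda$, we have $|\cI_\lambda|=|\cK_\lambda|$, and $\Qm$ is invertible over $\mathbb{Q}$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:E}(b), we may identify $E^\lambda$ with the character group of $R^\lambda$, where $\ev(\av):=\prod_ie_i(a_i)$. For a right ideal $L$, let $f_L$ be the indicator function of $\{\av\in R^\lambda\colon\langle\av\rangle\subseteq L\}$, and let $h_L$ be that of $\{\ev\in E^\lambda\colon L\subseteq\ann(\ev)\}$. A character $\chi$ of $R$ is trivial on $L$ exactly when $\chi r$ is trivial for all $r\in L$. Hence the Fourier transform of $f_L$ is $|L|^\lambda h_L$.

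Let $V$ be the space of complex functions of $\av$ that depend only on $\langle\av\rangle$, and let $V'$ be the space of complex functions of $\ev$ that depend only on $\ann(\ev)$. Every $f_L$ lies in $V$ and every $h_L$ lies in $V'$. By triangularity, $\{f_I\colon I\in\cI_\lambda\}$ is a basis of $V$ and $\{h_K\colon K\in\cK_\lambda\}$ is a basis of $V'$. The Fourier transform, which is injective, therefore maps $V$ isomorphically onto $V'$. It follows that $\{h_I\colon I\in\cI_\lambda\}$ is a basis of $V'$. The values of these functions are the columns of $\Qm$.
\end{proof}

We can now prove the identity. Proposition~\ref{prop:Q} is needed only for its last sentence.

\begin{theorem}\label{thm:main}
Let $C$ be a linear code over a finite ring $R$, and let $\kappa\geq\lambda\tau(R)$. Then
\[
  \swe^{[\lambda]}_{C^\perp}(\xv)=\frac{1}{|C|^\kappa}\,\awe^{[\kappa,\lambda]}_C\big(\Qm\Dm^\lambda\Am^{-1}\xv\big)\,,
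\]
where $\Am$ and $\Qm$ are the inclusion matrices in {\rm(\ref{eq:AQ})} and $\Dm$ is the diagonal matrix of the sizes of the right ideals in $\cI_\lambda$. The substitution is invertible, so $\swe^{[\lambda]}_{C^\perp}$ and $|C|^{-\kappa}\awe^{[\kappa,\lambda]}_C$ determine each other.
\end{theorem}
\begin{proof}
Put $\yv:=\Am^{-1}\xv$, so that $x_I$ is the sum of $y_{I'}$ over all $I'\in\cI_\lambda$ containing $I$. A matrix $\Bm\in(C^\perp)^\lambda$ satisfies $\langle\bv_\ell\rangle\subseteq I_\ell$ for all $\ell$ exactly when each of its rows lies in $I_1\times\cdots\times I_n$. Expanding the products and then applying Lemma~\ref{lem:count}, we obtain
\begin{align*}
  \swe^{[\lambda]}_{C^\perp}(\xv)
  &=\sum_{I_1,\dots,I_n\in\cI_\lambda}\big|C^\perp\cap(I_1\times\cdots\times I_n)\big|^\lambda\prod_{\ell=1}^n y_{I_\ell}\\
  &=\frac{1}{|C|^\kappa}\sum_{\Bm\in C^\kappa}\prod_{\ell=1}^n\Bigg(\sum_{\substack{I\in\cI_\lambda\colon\\ I\subseteq\ann(\theta\bv_\ell)}}|I|^\lambda y_I\Bigg).
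\end{align*}
The innermost sum is the entry of $\Qm\Dm^\lambda\yv$ indexed by $\ann(\theta\bv_\ell)$. This proves the identity, and the substitution is invertible by Proposition~\ref{prop:Q}.
\end{proof}

The following specialization will be used in the next section.

\begin{cor}\label{cor:Hamming}
Let $C$ be a linear code over a finite ring $R$ with generator matrix $(\gv_1\cdots\gv_n)\in R^{m\times n}$. For $\xi\in\Hom(R^m,E^\lambda)$, let $n_0(\xi):=|\{\ell\in[n]\colon\xi\gv_\ell=0\}|$. Then
\[
  W^{[\lambda]}_{C^\perp}(x,y)=\frac{1}{|R|^{m\lambda}}\sum_{\xi\in\Hom(R^m,E^\lambda)}\big(x+(|R|^\lambda-1)y\big)^{n_0(\xi)}(x-y)^{n-n_0(\xi)}\,.
\]
\end{cor}
\begin{proof}
Choose any $\kappa\geq\lambda\tau(R)$. Let $\yv$ have entry $x-y$ at the zero ideal, entry $y$ at $R$, and zeros elsewhere. Then $\Am\yv$ has entry $x$ at the zero ideal and $y$ elsewhere, while $\Qm\Dm^\lambda\yv$ has entry $x-y+|R|^\lambda y$ at $K=R$ and $x-y$ elsewhere. Since $\ann(\ev)=R$ exactly when $\ev=0$, the result follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:average}.
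\end{proof}

\section{Optimality of the identity}\label{sec:sharp}

Over a non-Frobenius ring, Theorem~\ref{thm:main} differs from (\ref{eq:Tang}) in two ways: it uses longer tuples for the code than for the dual, and it sorts their columns by annihilators. We show that the bound on the length is sharp for every ring. We then show that, for commutative non-Frobenius rings, sorting the columns by the ideals that they generate is not enough for any length.

\subsection{The number of codewords}

Our construction perturbs the column multiplicities of a generator matrix by the following function. It is an integer-valued substitute for a generating character.

\begin{lem}\label{lem:omega}
There is a function $\omega\colon E\to\ZZ$ with $\omega(0)>0$ and $|\omega(e)|\leq\omega(0)$ for all $e\in E$, such that $\omega$ sums to zero over every coset of every nonzero submodule of $E$.
\end{lem}
\begin{proof}
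For each prime $p$ dividing $|\Rb|$, let $\tr_p\colon\Rb\to\FF_p$ be the sum, over the factors $M_{d_i}(\FF_{q_i})$ of characteristic $p$, of the matrix trace followed by the field trace to $\FF_p$. For $e\in\Rb$, let $\omega_p(e):=p-1$ if $\tr_p(e)=0$, and $\omega_p(e):=-1$ otherwise. Define $\omega:=\prod_p\omega_p$ on $\Rb$ and $\omega:=0$ on $E\setminus\Rb$. The inequalities are clear.

Every nonzero submodule contains a simple one, so it suffices to consider a coset of a simple submodule $S$. Since $S\subseteq\Rb$, this coset is either disjoint from $\Rb$, in which case $\omega$ vanishes on it, or contained in $\Rb$. In the second case, note that $S$ is a minimal right ideal of one factor of $\Rb$, of characteristic $p$ say. For $p'\neq p$, the function $\omega_{p'}$ is constant on the coset. The form $(a,b)\mapsto\tr_p(ab)$ is nondegenerate on that factor, so $\tr_p$ is nonzero on $S$ and takes each value in $\FF_p$ equally often on the coset. Thus $\omega_p$, and hence $\omega$, sums to zero there.
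\end{proof}

Fix $\lambda$ and a surjective homomorphism $\rho\colon R^k\to E$ for some $k$. Put $m:=k(\lambda+1)$, and write each $\vv\in R^m$ as $(\vv_0,\dots,\vv_\lambda)$ with $\vv_i\in R^k$. Define surjective homomorphisms $\pi_i,\pi_i'\colon R^m\to E$ by
\[
  \pi_0(\vv):=\rho(\vv_1+\cdots+\vv_\lambda)\,,\qquad\pi_0'(\vv):=\rho(\vv_0)\,,\qquad\pi_i(\vv)=\pi_i'(\vv):=\rho(\vv_i)\quad(1\leq i\leq\lambda)\,.
\]
This imitates the familiar parity example of $\lambda+1$ dependent random variables, any $\lambda$ of which are independent. The submodules $N:=\bigcap_{i=0}^\lambda\ker\pi_i$ and $N':=\bigcap_{i=0}^\lambda\ker\pi_i'$ satisfy
\begin{equation}\label{eq:NN}
  N'\subseteq N\,,\qquad R^m/N\cong E^\lambda\,,\qquad R^m/N'\cong E^{\lambda+1}\,.
\end{equation}
Let $\eta_0:=1+(\lambda+1)\omega(0)$ and
\[
  \eta(\vv):=\eta_0+\sum_{i=0}^\lambda\omega(\pi_i\vv)\,,\qquad\eta'(\vv):=\eta_0+\sum_{i=0}^\lambda\omega(\pi_i'\vv)\,.
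\]
These are positive integers. Let $\Gm$ and $\Gm'$ be matrices in which each $\vv\in R^m$ occurs as a column exactly $\eta(\vv)$ and $\eta'(\vv)$ times, respectively. Since $\omega$ sums to zero over $E$, both matrices have $n:=\eta_0|R|^m$ columns. Every vector occurs, so we may put the standard basis vectors first. Then $\Gm$ and $\Gm'$ generate systematic codes $C$ and $C'$ of length $n$.

We compare the two matrices by mapping their columns into a finite right module $P$. Take indeterminates $t_a$ for $a\in P$. For $\xi\in\Hom(R^m,P)$ and $f\colon R^m\to\ZZ$, define the Laurent monomial $T_\xi(f)$ and the Laurent polynomial $\Phi_P(f)$ by
\[
  T_\xi(f):=\prod_{\vv\in R^m}t_{\xi\vv}^{\,f(\vv)}\qquad\text{and}\qquad\Phi_P(f):=\sum_{\xi\in\Hom(R^m,P)}T_\xi(f)\,.
\]
We regard $\eta_0$ as a constant function and write $\omega\pi_i$ for the composition of $\omega$ and $\pi_i$.

\begin{lem}\label{lem:difference}
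For every finite right module $P$,
\[
  \Phi_P(\eta)-\Phi_P(\eta')
  =\sum_{\ker\xi\subseteq N}T_\xi(\eta_0)\prod_{i=0}^\lambda\big(T_\xi(\omega\pi_i)-1\big)
  -\sum_{\ker\xi\subseteq N'}T_\xi(\eta_0)\prod_{i=0}^\lambda\big(T_\xi(\omega\pi_i')-1\big)\,,
\]
where both sums are over $\xi\in\Hom(R^m,P)$.
\end{lem}
\begin{proof}
We have $T_\xi(\eta)=T_\xi(\eta_0)\prod_iT_\xi(\omega\pi_i)$. Writing each factor of the product as $1+(T_\xi(\omega\pi_i)-1)$ gives
\[
  \Phi_P(\eta)=\sum_{Y\subseteq\{0,\dots,\lambda\}}\Psi_Y\,,\qquad\text{where}\qquad\Psi_Y:=\sum_{\xi}T_\xi(\eta_0)\prod_{i\in Y}\big(T_\xi(\omega\pi_i)-1\big)\,.
\]
Likewise $\Phi_P(\eta')=\sum_Y\Psi'_Y$, where $\Psi'_Y$ is defined with $\pi_i'$ in place of $\pi_i$.

Suppose that some $j\in\{0,\dots,\lambda\}$ is missing from $Y$. Then there is an automorphism $\gamma$ of $R^m$ with $\pi_i=\pi_i'\gamma$ for all $i\neq j$. Indeed, for $j=0$ we take the identity. For $j\geq1$, we let $\gamma$ replace $\vv_0$ by $\vv_1+\cdots+\vv_\lambda$ and $\vv_j$ by $\vv_0$, and keep the other components. Since $T_{\xi\gamma}(f\circ\gamma)=T_\xi(f)$ for all $\xi$ and $f$, replacing $\xi$ by $\xi\gamma$ in the sum for $\Psi_Y$ shows that $\Psi_Y=\Psi_Y'$.

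Only the terms with $Y=\{0,\dots,\lambda\}$ remain. Suppose that $\ker\xi\not\subseteq N$, and choose $i$ with $\pi_i(\ker\xi)\neq0$. The exponent of $t_a$ in $T_\xi(\omega\pi_i)$ is the sum of $\omega\pi_i$ over $\xi^{-1}(a)$. This set is empty or a coset of $\ker\xi$. In the latter case, $\pi_i$ maps it onto a coset of $\pi_i(\ker\xi)$ with fibres of constant size. By Lemma~\ref{lem:omega}, every exponent is zero. Hence $T_\xi(\omega\pi_i)=1$, and $\xi$ contributes nothing to $\Psi_Y$. The same argument applies to $\Psi_Y'$ and $N'$.
\end{proof}

Taking $P=R^\kappa$ in this lemma compares the codes, and taking $P=E^\lambda$ compares their duals.

\begin{theorem}\label{thm:sharp}
Let $R$ be a finite ring, and let $\kappa<\lambda\tau(R)$. Then there are systematic linear codes $C$ and $C'$ over $R$ of the same length such that
\[
  \cwe^{[\kappa]}_C=\cwe^{[\kappa]}_{C'}\qquad\text{and}\qquad W^{[\lambda]}_{C^\perp}\neq W^{[\lambda]}_{C'^\perp}\,.
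\]
More precisely, $(C^\perp)^\lambda$ contains more matrices with exactly $\lambda+1$ nonzero columns than $(C'^\perp)^\lambda$ does.
\end{theorem}
\begin{proof}
We use the codes constructed above. First take $P=R^\kappa$. The rows of $\Gm$ and $\Gm'$ are bases of $C$ and $C'$, so $\Phi_P(\eta)=\cwe^{[\kappa]}_C$ and $\Phi_P(\eta')=\cwe^{[\kappa]}_{C'}$. Suppose that some $\xi\colon R^m\to R^\kappa$ has $\ker\xi\subseteq N$. By (\ref{eq:NN}), the submodule $\xi(R^m)$ of $R^\kappa$ then maps onto $E^\lambda$. Since $E^\lambda$ is injective, this map extends to a surjection $R^\kappa\to E^\lambda$, contrary to Corollary~\ref{cor:type}. As $N'\subseteq N$, both sums in Lemma~\ref{lem:difference} are empty. Thus $\cwe^{[\kappa]}_C=\cwe^{[\kappa]}_{C'}$.

Next take $P=E^\lambda$. The kernel of each $\xi\colon R^m\to E^\lambda$ has index at most $|E|^\lambda$. By (\ref{eq:NN}), the second sum in Lemma~\ref{lem:difference} is empty, and the first runs over the $|\Aut(E^\lambda)|$ homomorphisms with kernel exactly $N$. Put $t_0=s$ and $t_a=1$ for $a\neq0$. Every $\pi_i$ vanishes on $N$, so for these homomorphisms $T_\xi(\eta_0)=s^{\eta_0|N|}$ and $T_\xi(\omega\pi_i)=s^{\omega(0)|N|}$.

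Under the same substitution, $\Phi_P(\eta)$ becomes $\sum_\xi s^{n_0(\xi)}$ in the notation of Corollary~\ref{cor:Hamming}, and similarly for $\eta'$. With $s:=1+|R|^\lambda y$, that corollary now gives
\[
  W^{[\lambda]}_{C^\perp}(1+y,y)-W^{[\lambda]}_{C'^\perp}(1+y,y)
  =\frac{|\Aut(E^\lambda)|}{|R|^{m\lambda}}\;s^{\eta_0|N|}\big(s^{\omega(0)|N|}-1\big)^{\lambda+1}.
\]
The term of lowest degree on the right is a positive multiple of $y^{\lambda+1}$. The left-hand side is $\sum_j\delta_j(1+y)^{n-j}y^j$, where $\delta_j$ is the difference between the numbers of matrices with exactly $j$ nonzero columns in $(C^\perp)^\lambda$ and in $(C'^\perp)^\lambda$. Therefore $\delta_j=0$ for $j\leq\lambda$ and $\delta_{\lambda+1}>0$.
\end{proof}

\begin{cor}\label{cor:threshold}
For every finite ring $R$ and all $\kappa$ and $\lambda$, the following are equivalent:
\begin{enumerate}[label=\rm(\alph*)]
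\item $\kappa\geq\lambda\tau(R)$;
\item $\cwe^{[\kappa]}_C$ determines $\swe^{[\lambda]}_{C^\perp}$;
\item $\cwe^{[\kappa]}_C$ determines $W^{[\lambda]}_{C^\perp}$ among systematic codes.
\end{enumerate}
\end{cor}
\begin{proof}
If (a) holds, then both $\awe^{[\kappa,\lambda]}_C$ and $|C|^\kappa$ are specializations of $\cwe^{[\kappa]}_C$, so Theorem~\ref{thm:main} gives (b). Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:sharp}.
\end{proof}

\subsection{The choice of symmetrization}

One might hope to replace the annihilator weight enumerator in Theorem~\ref{thm:main} by $\swe^{[\kappa]}_C$ for some large $\kappa$. Over a commutative non-Frobenius ring, even all of these enumerators together are insufficient.

\begin{prop}\label{prop:ideals}
Let $R$ be a finite commutative ring that is not Frobenius. Then there are linear codes $C$ and $C'$ over $R$ of the same length such that $\swe^{[\kappa]}_C=\swe^{[\kappa]}_{C'}$ for every $\kappa$, but $|C^\perp|\neq|C'^\perp|$.
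\end{prop}
\begin{proof}
All $d_i$ equal $1$, so $\tau(R)\geq2$ by Corollary~\ref{cor:type}. Hence $R$ has an ideal $V$ that is annihilated by a maximal ideal $\mathfrak m$ and has dimension $2$ over $R/\mathfrak m=\FF_q$. Identify $V$ with $\FF_{q^2}$ as a vector space. For $\beta\in\FF_{q^2}\setminus\FF_q$, let $\Gm_\beta$ be the matrix over $V$ with columns $(a,\beta a)^{\mathsf T}$ for $a\in\FF_{q^2}\setminus\{0\}$, where the product $\beta a$ is taken in $\FF_{q^2}$. Let $\Gm$ consist of $q^2-q$ copies of one such block side by side, and let $\Gm'$ consist of all $q^2-q$ different blocks. These matrices generate codes $C$ and $C'$, each with $q^2$ codewords.

Let $\Um\in R^{\kappa\times2}$, and consider the ideals generated by the columns of $\Um\Gm_\beta$. If $\Um$ has rank $0$ modulo $\mathfrak m$, then they are all zero, and if it has rank $2$, then they all equal $V$. If it has rank $1$, with row space spanned by $(r,r')\in\FF_q^2$, then they are the lines spanned by $(r+r'\beta)a$. Since $r+r'\beta\neq0$, each line of $V$ occurs $q-1$ times. In every case, the multiset of ideals does not depend on $\beta$. Averaging over $\Um$ gives $\swe^{[\kappa]}_C=\swe^{[\kappa]}_{C'}$.

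The columns of one block span a $2$-dimensional subspace of $V\oplus V$, and the subspaces for distinct values of $\beta$ meet trivially. As $q^2-q\geq2$, the column spans of $\Gm$ and $\Gm'$ have sizes $q^2$ and $q^4$. By (\ref{eq:size}), $|C^\perp|=q^2|C'^\perp|$.
\end{proof}

\begin{rem}
For noncommutative non-Frobenius rings, we leave open whether $\swe^{[\kappa]}_C$ can determine $\swe^{[\lambda]}_{C^\perp}$ for some $\kappa\geq\lambda\tau(R)$.
\end{rem}

\section{Special cases and applications}\label{sec:special}

\subsection{Finite Frobenius rings}

We first describe when the same kind of enumerator can stand on both sides of the identity.

\begin{cor}\label{cor:Frobenius}
Let $R$ be a finite ring and fix $\lambda$. If $R$ is Frobenius, then every linear code $C$ over $R$ satisfies
\begin{equation}\label{eq:Frobenius}
  \swe^{[\lambda]}_{C^\perp}(\xv)=\frac{1}{|C|^\lambda}\,\swe^{[\lambda]}_C\big(\Qm\Dm^\lambda\Am^{-1}\xv\big)\,.
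\end{equation}
Here the rows of $\Qm$ are indexed by the left ideals $L$ with at most $\lambda$ generators, and $q_{LI}=1$ exactly when $LI=0$. If $R$ is not Frobenius, then $\swe^{[\lambda]}_C$ does not determine $\swe^{[\lambda]}_{C^\perp}$, even among systematic codes.
\end{cor}
\begin{proof}
If $R$ is Frobenius, then we may take $\kappa=\lambda$, identify $E$ with $R$, and let $\theta$ be the identity. For $\bv\in R^\lambda$, we then have $\ann(\bv)=L^\perp$, where $L=Rb_1+\cdots+Rb_\lambda$. Every left ideal of a Frobenius ring is the left annihilator of its right annihilator \cite[Theorem~15.1]{Lam}, so $L\mapsto L^\perp$ is injective. After its variables are renamed accordingly, $\awe^{[\lambda,\lambda]}_C$ becomes $\swe^{[\lambda]}_C$, and Theorem~\ref{thm:main} becomes (\ref{eq:Frobenius}). If $R$ is not Frobenius, then $\lambda<\lambda\tau(R)$ and Theorem~\ref{thm:sharp} applies with $\kappa=\lambda$.
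\end{proof}

\begin{rem}
For commutative $R$ and $\lambda=1$, identity (\ref{eq:Frobenius}) is (\ref{eq:Tang}). For commutative principal ideal rings, it is \cite[Corollary~19]{Tang}. Tang observed that the tuple identity with matrices indexed by principal ideals breaks down for $\FF_2[u,v]/\langle u^2,v^2\rangle$ and $\lambda=2$. By (\ref{eq:Frobenius}), it is restored by adding a row and a column for the ideal $uR+vR$. Identity (\ref{eq:Frobenius}) can also be deduced from the character sums in \cite[Proposition~3.1]{XKH}.
\end{rem}

\subsection{The size of the dual code}

The codes in Theorem~\ref{thm:sharp} have duals of equal size. The size of the dual has a threshold of its own, which can be smaller. Write $R=L_1\oplus\cdots\oplus L_h$ as a direct sum of indecomposable left ideals, and let $\sigma(R)$ be the least $\kappa$ such that every $\Soc(L_j)$ embeds in $\Rb^{\,\kappa}$. If $R$ is commutative, then the $L_j$ are its local factors and $\sigma(R)=\tau(R)$.

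\begin{theorem}\label{thm:size}
Let $R$ be a finite ring. Then $\cwe^{[\kappa]}_C$ determines $|C^\perp|$ if and only if $\kappa\geq\sigma(R)$.
\end{theorem}
\begin{proof}
We have $E\cong E_1\oplus\cdots\oplus E_h$, where $E_j:=\widehat{L_j}$. Each $E_j$ is indecomposable and injective, so its socle is simple. By Lemma~\ref{lem:E}(c), $\kappa\geq\sigma(R)$ if and only if every $E_j$ can be generated by $\kappa$ elements.

Suppose that there are surjections $\theta_j\colon R^\kappa\to E_j$ for all $j$. Let $M\subseteq R^m$ be the column span of a generator matrix of $C$. Let $p_j$ be the proportion of $\Bm\in C^\kappa$ with $\theta_j\bv_\ell=0$ for all $\ell$, which can be read off from $\cwe^{[\kappa]}_C$. By Lemma~\ref{lem:average}, $p_j=|\Hom(R^m/M,E_j)|/|E_j|^m$. Lemma~\ref{lem:E}(a) then gives $p_1\cdots p_h=1/|M|$, and so $|C^\perp|=|R|^np_1\cdots p_h$ by (\ref{eq:size}).

Conversely, suppose that some $E_j$ cannot be generated by $\kappa$ elements. Choose a surjection $\pi\colon R^m\to E_j$, and put
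\[
  S:=\Soc(E_j)\,,\qquad M:=\ker\pi\,,\qquad M':=\pi^{-1}(S)\,.
\]
We claim that $\Um M=\Um M'$ for every $\Um\in R^{\kappa\times m}$. If this fails for some $\Um$, then $M'\cap\ker\Um\subseteq M$, because $M$ is a maximal submodule of $M'$. Hence $\Um\vv\mapsto\pi\vv$ for $\vv\in M'$ is a well-defined homomorphism on $\Um M'$. It extends to a homomorphism $\theta\colon R^\kappa\to E_j$. The map $\theta\circ\Um$ agrees with $\pi$ on $M'$ and so vanishes on $M$. Thus $\theta\circ\Um=\varphi\pi$ for an endomorphism $\varphi$ of $E_j$ that fixes $S$ pointwise. Since $S$ is the socle, $\varphi$ is injective and hence bijective. So $\theta$ is surjective, a contradiction. This proves the claim.

Let the columns of $\Gm$ list each element of $M$ exactly $|S|$ times, and let those of $\Gm'$ list each element of $M'$ once. These matrices generate codes $C$ and $C'$ of length $|M'|$. By the claim, $\Um\Gm$ and $\Um\Gm'$ have the same multiset of columns for every $\Um$. In particular, $\Um\Gm=0$ exactly when $\Um\Gm'=0$, so $|C|=|C'|$. Averaging over $\Um$ gives $\cwe^{[\kappa]}_C=\cwe^{[\kappa]}_{C'}$. However, $|C^\perp|=|S||C'^\perp|$ by (\ref{eq:size}).
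\end{proof}

\subsection{Some rings that are not Frobenius}

\begin{ex}\label{ex:local}
Let $R:=\FF_2[u,v]/\langle u^2,uv,v^2\rangle$ and $w:=u+v$. The socle is $J=\{0,u,v,w\}$, so $\tau(R)=2$, and we take $\lambda=1$ and $\kappa=2$. The module $E$ has an $\FF_2$-basis $e_0,e_1,e_2$ with $e_1u=e_2v=e_0$ and $e_1v=e_2u=e_0u=e_0v=0$. For $a=a_0+a_1u+a_2v$ and $b=b_0+b_1u+b_2v$, let
\[
  \theta(a,b):=e_1a+e_2b=(a_1+b_2)e_0+a_0e_1+b_0e_2\,.
\]
The annihilator of this element is $(b_0u+a_0v)R$ if $(a_0,b_0)\neq(0,0)$. Otherwise it is $R$ when $a_1=b_2$ and $J$ when $a_1\neq b_2$. List $\cI_1$ as $0,uR,vR,wR,R$ and $\cK_1$ as $R,J,uR,vR,wR$. Then $\Dm=\mathrm{diag}(1,2,2,2,8)$ and
\[
\Am=\begin{pmatrix}1&1&1&1&1\\0&1&0&0&1\\0&0&1&0&1\\0&0&0&1&1\\0&0&0&0&1\end{pmatrix},\quad
\Qm=\begin{pmatrix}1&1&1&1&1\\1&1&1&1&0\\1&1&0&0&0\\1&0&1&0&0\\1&0&0&1&0\end{pmatrix},\quad
\Qm\Dm\Am^{-1}=\begin{pmatrix*}[r]1&1&1&1&4\\1&1&1&1&-4\\1&1&-1&-1&0\\1&-1&1&-1&0\\1&-1&-1&1&0\end{pmatrix*}.
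\]
The codes $C$ and $C'$ of Proposition~\ref{prop:ideals} are generated by
\[
  \begin{pmatrix}u&v&w&u&v&w\\v&w&u&v&w&u\end{pmatrix}\qquad\text{and}\qquad
  \begin{pmatrix}u&v&w&u&v&w\\v&w&u&w&u&v\end{pmatrix}.
\]
In both codes, every nonzero codeword contains each of $u,v,w$ twice. The annihilator weight enumerators nevertheless differ:
\[
  \awe^{[2,1]}_C=4z_R^6+12z_R^2z_J^4\,,\qquad\awe^{[2,1]}_{C'}=\big(z_R^3+3z_Rz_J^2\big)^2.
\]
Put $X:=x_0+x_{uR}+x_{vR}+x_{wR}$ and $Y:=4x_R$. Following Theorem~\ref{thm:main}, we substitute $z_R=X+Y$ and $z_J=X-Y$ and divide by $16$ to get
\[
  \swe_{C^\perp}=X^6+3X^4Y^2+8X^3Y^3+3X^2Y^4+Y^6\,,\qquad\swe_{C'^\perp}=\big(X^3+Y^3\big)^2.
\]
In particular, $|C^\perp|=2^{16}$ and $|C'^\perp|=2^{14}$, in agreement with (\ref{eq:size}).
\end{ex}

The last two examples show that the two thresholds can be far apart, and that the type need not be an integer.

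\begin{ex}
Let $R$ be the ring of upper triangular $d\times d$ matrices over $\FF_q$. Here $\Rb=\FF_q^{\,d}$. The left socle consists of the matrices supported on the first row, and it is a direct sum of $d$ copies of one simple module. Hence $\tau(R)=d$. The columns of $R$ are indecomposable left ideals with simple socles, so $\sigma(R)=1$. Thus $\cwe^{[1]}_C$ determines $|C^\perp|$, whereas $\cwe^{[\kappa]}_C$ determines the Hamming weight enumerator of $C^\perp$ only when $\kappa\geq d$.
\end{ex}

\begin{ex}
For positive integers $a\leq b$, consider the subring
\[
  R:=\begin{pmatrix}\FF_q^{a\times a}&\varepsilon\,\FF_q^{a\times b}\\[1mm]\varepsilon\,\FF_q^{b\times a}&\FF_q^{b\times b}\end{pmatrix}
\]
of $M_{a+b}(\FF_q[\varepsilon]/\langle\varepsilon^2\rangle)$. Its radical and its left socle both consist of the two off-diagonal blocks. Therefore $(d_1,d_2)=(a,b)$ and $(s_1,s_2)=(b,a)$, which gives $\tau(R)=b/a$. So every rational number that is at least $1$ is the type of a finite ring. For $(a,b)=(2,3)$, Corollary~\ref{cor:threshold} says that pairs of codewords are needed to enumerate single dual codewords, while triples already suffice to enumerate pairs.
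\end{ex}

\section{Generalizations to supports and complete enumerators}\label{sec:general}

Lemma~\ref{lem:count} treats each coordinate separately, so the identity can also keep track of positions. Let $\mathbf X=(x_{I\ell})$ and $\mathbf Z=(z_{K\ell})$ be matrices of indeterminates indexed by $\cI_\lambda\times[n]$ and $\cK_\lambda\times[n]$. With $\theta$ as in Subsection~\ref{sub:enum}, define
\[
  \sse^{[\lambda]}_{C^\perp}(\mathbf X):=\sum_{\Bm\in(C^\perp)^\lambda}\prod_{\ell=1}^nx_{\langle\bv_\ell\rangle,\ell}\qquad\text{and}\qquad
  \ase^{[\kappa,\lambda]}_C(\mathbf Z):=\sum_{\Bm\in C^\kappa}\prod_{\ell=1}^nz_{\ann(\theta\bv_\ell),\ell}\,.
\]
The following identity contains \cite[Theorems~15 and~17]{Tang}.

\begin{theorem}\label{thm:support}
Let $C$ be a linear code of length $n$ over a finite ring $R$, and let $\kappa\geq\lambda\tau(R)$. Then
\[
  \sse^{[\lambda]}_{C^\perp}(\mathbf X)=\frac{1}{|C|^\kappa}\,\ase^{[\kappa,\lambda]}_C\big(\Qm\Dm^\lambda\Am^{-1}\mathbf X\big)\,.
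\]
\end{theorem}
\begin{proof}
Put $(y_{I\ell}):=\Am^{-1}\mathbf X$. The computation in the proof of Theorem~\ref{thm:main} remains valid when $y_I$ is replaced by $y_{I\ell}$ in the $\ell$-th factor of each product.
\end{proof}

Finally, if character values are allowed in the substitution, then the same number of codewords gives the complete weight enumerator of the dual. This follows from the usual Poisson summation argument \cite{GNW,Wood1999} together with Lemma~\ref{lem:average}. We identify $E^\lambda$ with the character group of $R^\lambda$, as in the proof of Proposition~\ref{prop:Q}.

\begin{theorem}\label{thm:complete}
Let $R$ be a finite ring. Then $\cwe^{[\kappa]}_C$ determines $\cwe^{[\lambda]}_{C^\perp}$ if and only if $\kappa\geq\lambda\tau(R)$. In that case, for any surjective homomorphism $\theta\colon R^\kappa\to E^\lambda$,
\[
  \cwe^{[\lambda]}_{C^\perp}(\tv)=\frac{1}{|C|^\kappa}\,\cwe^{[\kappa]}_C(\tv')\,,\qquad\text{where}\quad t'_{\bv}:=\sum_{\av\in R^\lambda}(\theta\bv)(\av)\,t_{\av}\,.
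\]
\end{theorem}
\begin{proof}
The condition is necessary by Theorem~\ref{thm:sharp}, so it remains to prove the formula. Let $(\gv_1\cdots\gv_n)\in R^{m\times n}$ be a generator matrix of $C$. By Lemma~\ref{lem:average}, the right-hand side is a sum over all matrices $(a_{i\ell})=(\av_1\cdots\av_n)\in R^{\lambda\times n}$, in which $\prod_\ell t_{\av_\ell}$ is multiplied by the average of
\[
  \prod_{\ell=1}^n(\xi\gv_\ell)(\av_\ell)=\prod_{i=1}^\lambda\xi_i\Big(\sum_{\ell=1}^n\gv_\ell a_{i\ell}\Big)(1)
\]
over all $\xi=(\xi_1,\dots,\xi_\lambda)\in\Hom(R^m,\widehat R)^\lambda$. As noted in the proof of Lemma~\ref{lem:E}, the map $\vv\mapsto\xi_i(\vv)(1)$ runs once through the characters of $R^m$ as $\xi_i$ varies. The average is therefore $1$ if $\sum_\ell\gv_\ell a_{i\ell}=0$ for all $i$, and $0$ otherwise. This condition says that every row of $(a_{i\ell})$ lies in $C^\perp$.
\end{proof}

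\end{document}
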